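# On the misclassification error of single linkage when clusters overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single linkage clustering, stopped at the true number of groups, when the supports of the groups overlap. We first show that it behaves like the supervised nearest neighbor rule unless three observations together span the gap between two groups. We then determine the exact exponent of its maximal misclassification error for connected clusters of any shape, in any fixed dimension, blurred by noise with tails $\exp(-\|x\|^p)$. Under Gaussian noise, single linkage attains the Bayes exponent on a bounded window of separations and misses it on both sides. The window is unbounded for $p\le1$ and empty for $p>p^*\approx5.85$. For two spherical components we find the limiting ratio to the Bayes error inside the window, and for Laplace mixtures an asymptotic equivalent of the error whenever it vanishes. Lastly, we obtain the sharp separation above which kernel estimates computed on the clusters are as accurate as with known labels.

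## 1 Introduction

The components of a nonparametric mixture are easy to estimate when the group of each observation is known. When it is hidden but a covariate is available, Auray, Klutchnikoff and Rouvière (2015) propose to cluster the covariates and to compute a kernel estimate on each cluster. They show that the price of the first step is at most a multiple of its *maximal misclassification error* $\varphi_n$, and they bound $\varphi_n$ for single linkage.

Single linkage has been studied from several points of view. Hartigan (1981) examines its consistency for high-density clusters. Maier, Hein and von Luxburg (2009) and Arias-Castro (2011) show that neighborhood graphs identify well-separated sets. Penrose (1998) finds the limit law of the longest edge of the minimal spanning tree of one Gaussian sample. For Gaussian mixtures, Even, Giraud and Verzelen (2024, Proposition 4) give a sufficient condition for exact recovery, up to a numerical constant. The algorithm is known to suffer from chaining and from outliers, which has led to robust versions (Chaudhuri and Dasgupta, 2010; Klutchnikoff, Poterie and Rouvière, 2022).

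When supports overlap, the natural benchmark is the Bayes error $\varphi_n^*$. Suitably initialized iterative methods attain its exponent in Gaussian and Laplace mixtures (Lu and Zhou, 2016; Dreveton et al., 2024). The bound of Auray et al. allows overlap, but it is never smaller than $n\varphi_n^*$. As far as we know, the actual size of the error of single linkage has not been determined in such a model. We therefore ask: *how far is single linkage from the Bayes error?*

The answer is not monotone in the separation. Suppose that the clusters are at distance $2b\sigma\sqrt{2\log n}$ and are blurred by $\mathcal N(0,\sigma^2I_d)$ noise, so that $\varphi_n^*=n^{-b^2+o(1)}$. We prove that $\varphi_n=n^{-\gamma+o(1)}$, with $\gamma$ as follows.

| Separation | $\gamma$ | Cause of the error |
|---|---|---|
| $b<1$ | $0$ | two groups merge |
| $1<b<2\sqrt3-2$ | $(2b+1)^2/3-3<b^2$ | three atypical observations |
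| $2\sqrt3-2\le b\le2$ | $b^2$ | one atypical observation |
| $b>2$ | $(2b+1)^2/5-1<b^2$ | two atypical observations |

These values do not depend on the dimension, nor on the number, weights or shapes of the clusters.

Section 2 compares single linkage with the nearest neighbor rule. Section 3 gives the exponents and the sharp constants, and Section 4 applies them to density estimation. Section 5 concludes, and Section 6 contains the proofs.

## 2 Single linkage and the nearest neighbor rule

### 2.1 The statistical problem

Let $(X_1,I_1),\dots,(X_n,I_n)$ be independent copies of a pair $(X,I)$ with values in $\mathbb R^d\times\{1,\dots,M\}$, where $M\ge2$ and $n\ge\max(M,3)$. The integers $d,M$ and the weights $\alpha_i=\mathbb P(I=i)>0$ are fixed. Given $I=i$, the covariate has a density $g_i$, which may depend on $n$. We write $N_i$ for the size of group $i$.

Let $G_r$ be the graph joining $k$ and $l$ when $\|X_k-X_l\|\le r$. Pairwise distances are almost surely distinct, so the number of components of $G_r$ falls by unit steps as $r$ grows. Single linkage returns the partition with $M$ components.

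We number the clusters so as to minimize $W=\#\{k:\hat I_k\ne I_k\}$, where $\hat I_k$ is the cluster of $X_k$, and we break ties uniformly at random. By exchangeability,
$$\varphi_n=\max_k\mathbb P(\hat I_k\ne I_k)=\mathbb EW/n .$$
No other numbering gives a smaller value.

We use two supervised benchmarks. The first is the Bayes error $\varphi_n^*=1-\int\max_i\alpha_ig_i$. The second is $\nu_n=\mathbb P(E_1)$, where $E_k$ is the event that the nearest neighbor of $X_k$ belongs to another group. Thus $\nu_n$ is the error of the nearest neighbor rule trained on $n-1$ labelled observations.

### 2.2 A distribution-free comparison

Let $S_1,\dots,S_M$ be any nonempty compact connected sets, and put $\delta=\min_{i\ne j}\operatorname{dist}(S_i,S_j)$. The *excursion* of observation $k$ is $D_k=\operatorname{dist}(X_k,S_{I_k})$. We call $k$ an *anchor* if $D_k=0$. Let $T$ be the sum of the three largest excursions.

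For $\rho>0$, let $\mathcal C_\rho$ be the event that, for each $i$, every point of $S_i$ lies within $\rho$ of at least two anchors of group $i$. Set
$$\Omega_\rho=\mathcal C_\rho\cap\{T<\delta-2\rho\}.$$

**Theorem 2.1.** *On $\Omega_\rho$, each cluster contains all the anchors of exactly one group. Moreover, $W=1$ if some $E_k$ occurs, and $W=0$ otherwise. Consequently*
$$\Big|\varphi_n-\frac1n\,\mathbb P\Big(\bigcup_kE_k\Big)\Big|\le\mathbb P(\Omega_\rho^c)\qquad\text{and}\qquad\varphi_n\le\nu_n+\mathbb P(\Omega_\rho^c).\tag{2.1}$$

Although the algorithm may link two groups through a long chain, only three excursions enter this bound. The next section shows that it gives the correct exponent.

## 3 Overlapping clusters

### 3.1 The clustering model

**Assumption 1.** We have $X=Z+\sigma_n\xi$, where the law of $(Z,I)$ is fixed. The support $A_i$ of $\mathcal L(Z\mid I=i)$ is compact and connected, and $\ell=\min_{i\ne j}\operatorname{dist}(A_i,A_j)>0$.

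**Assumption 2.** The noise $\xi$ is independent of $(Z,I)$. It has a fixed continuous positive density $g$ such that $-\log g(x)\sim\|x\|^p$ as $\|x\|\to\infty$, for some $p>0$.

**Assumption 3.** The ratio $\ell/\big(2\sigma_n(\log n)^{1/p}\big)$ converges to some $b\in(0,\infty)$.

The sets $A_i$ may be points, curves or concentric rings, and no regularity is required. Since the algorithm is scale invariant, shrinking the noise amounts to moving the groups apart. Assumption 3 places the Bayes error on a polynomial scale in $n$.

### 3.2 The maximal misclassification error

For $b>1$, define
$$\gamma_2=\begin{cases}b^p&\text{if }b^{p-1}\le2,\\[2pt]\dfrac{(2b+1)^p}{(1+2^{p/(p-1)})^{p-1}}-1&\text{otherwise,}\end{cases}\qquad\gamma_3=\begin{cases}(2b-1)^p-1&\text{if }p\le1,\\[2pt]3\Big(\dfrac{2b+1}3\Big)^p-3&\text{if }p\ge1.\end{cases}$$

**Theorem 3.1.** *Under Assumptions 1–3, $\varphi_n^*=n^{-b^p+o(1)}$. If $b<1$, then $\liminf\varphi_n\ge\min_i\alpha_i$. If $b>1$, then*
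$$\varphi_n=n^{-\min(\gamma_2,\gamma_3)+o(1)},$$
*and the probability that some cluster is a singleton is $n^{-\gamma_3+o(1)}$.*

The exponent $\gamma_3$ describes a collapse of the partition. For $p>1$, two observations cut the gap between two groups into thirds, while a third observation lies equally far from the data and becomes a cluster.

The exponent $\gamma_2$ describes isolated errors. When $b^{p-1}\le2$, the most likely way to produce one is that an observation reaches the middle of the gap, as for the Bayes rule. When $b^{p-1}>2$, it is more likely that it stops short and that an observation of the other group comes to meet it.

**Corollary 3.1.** *The set of $b>1$ for which $\log\varphi_n\sim\log\varphi_n^*$ is:*

- *a half-line $[b_p,\infty)$ if $p\le1$;*
- *an interval $[b_p,2^{1/(p-1)}]$ if $1<p\le p^*$;*
- *empty if $p>p^*$.*

*Here $b_p$ is the smallest root of $\gamma_3=b^p$, so that $b_1=2$ and $b_2=2\sqrt3-2$. The critical value is $p^*=1+1/t\approx5.85$, where $t$ is the unique positive solution of*
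$$\Big(\frac{2^{t+1}+1}3\Big)^{1/t}=1+\frac2{2^{t+1}+1}.\tag{3.1}$$

Relative to the Bayes rule, it is therefore light tails that are unfavorable to single linkage. For Gaussian noise, the window can be read in terms of the sample size: if $n=(\varphi_n^*)^{-a+o(1)}$ with $a<1$, the Bayes exponent is attained exactly when $1/4\le a\le(2+\sqrt3)/8$.

**Remark 3.1.** The proof of the lower bound $n^{-\gamma_2+o(1)}$ applies to every procedure whose clusters are components of graphs $G_r$, unassigned observations being counted as errors. This includes the method of Klutchnikoff et al. (2022). No rule for cutting the dendrogram removes the upper end of the window.

**Remark 3.2.** Theorem 3.1 of Auray et al. bounds $\varphi_n$ by a covering term plus $(n+2)\psi_n$. There, $\psi_n$ is the largest probability that a group leaves the $r_n$-neighborhood of its level set component, and the components are at distance $\delta_n>2r_n$. The neighborhoods are disjoint, so $\psi_n\ge\varphi_n^*$.

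When supports overlap, the constant 2 in this condition, as stated in the arXiv version, must be increased. The argument given there works with 4. Indeed, take $d=1$, $A_i=\{\pm5\}$, $g(x)\propto e^{-x^2}$ and $\sigma_n^2=1/\log n$, and choose the level so that $r_n=3.95$. The stated hypotheses hold with $\delta_n\to8$, and the covering term can be made smaller than any given power of $n$. The bound would have exponent $4.95^2-1>23.5$, whereas the true exponent is $23.2$.

### 3.3 Two parametric examples

Inside the window, the loss with respect to the Bayes rule is a constant that can be computed.

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold with $M=2$, that $A_1$ and $A_2$ are points, and that $g(x)\propto\exp(-\|x\|^p)$. Assume that $b>1$, $\gamma_3>b^p$ and $\theta=b^{p-1}/2<1$. Then, in every dimension, $\varphi_n\sim\nu_n$ and*
$$\frac{\varphi_n}{\varphi_n^*}\longrightarrow\frac{\pi\theta}{\sin\pi\theta}\,\cosh\Big(\big(\theta-\tfrac12\big)\log\frac{\alpha_1}{\alpha_2}\Big).$$

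For a balanced Gaussian mixture, the limit increases from about $3.08$ to infinity across the window. It exceeds the factor 2 of Cover and Hart (1967), which concerns a fixed distribution. For $p=1$ the limit is $\pi/2$, whatever the weights.

In the Laplace example of Auray et al., we can also treat the collapse term and the boundary case $b=1$.

**Theorem 3.3.** *Let $d=1$ and $M=2$, let $A_1$ and $A_2$ be points, and let $g(x)=e^{-|x|}/2$. Suppose that $\ell_n=\ell/\sigma_n=O(\log n)$, and put $s_n=\ell_n-2\log n$. Then $\varphi_n\to0$ if and only if $s_n\to\infty$, and in that case*
$$\varphi_n\sim\frac\pi2\sqrt{\alpha_1\alpha_2}\;e^{-\ell_n/2}+\frac{\alpha_1\alpha_2\min(\alpha_1,\alpha_2)}{12}\;s_n^2\,e^{-s_n}.$$

In particular, $\varphi_n=O(n^{-1/2})$ if and only if $\ell_n\ge\frac52\log n+2\log\log n-O(1)$. A bound of order $ne^{-\ell_n/2}$ would require $\ell_n\ge3\log n-O(1)$.

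## 4 Application to the two-step density estimator

Suppose now that each observation also carries a real response $Y_k$, with a fixed density $f_i$ given $I_k=i$. The triples $(Y_k,X_k,I_k)$ are i.i.d., and the dependence between $Y$ and $X$ is arbitrary.

Let $K$ be an integrable kernel with $\int K=1$, let $K_h=h^{-1}K(\cdot/h)$, and let $h=h_n\to0$. The two-step estimate $\hat f_i$ averages $K_h(\cdot-Y_k)$ over cluster $i$. The oracle estimate $\bar f_i$ averages it over group $i$, and is zero if the group is empty. Put
$$\hat R_n=\mathbb E\min_\pi\sum_i\|\hat f_{\pi(i)}-f_i\|_1,$$
where $\pi$ runs over permutations, and define $\bar R_n$ likewise from the $\bar f_i$.

**Theorem 4.1.** *Suppose that $\bar R_n=n^{-\beta+o(1)}$ with $0<\beta\le1/2$. Under Assumptions 1–3 with $b>1$,*
$$\hat R_n=n^{-\min(\beta,\gamma_3)+o(1)}.$$
*Moreover, $\hat R_n/\bar R_n$ tends to $1$ if $b>b(\beta)$ and to infinity if $b<b(\beta)$, where*
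$$b(\beta)=\tfrac12(1+\beta)^{1/p}+\tfrac12\quad(p\le1),\qquad b(\beta)=\tfrac32(1+\beta/3)^{1/p}-\tfrac12\quad(p\ge1).$$
*In the setting of Theorem 3.3, if $\bar R_n\asymp n^{-\beta}$, then $\hat R_n=O(\bar R_n)$ if and only if*
$$\ell_n\ge(2+\beta)\log n+2\log\log n-O(1).$$

Isolated errors are thus harmless for density estimation, and the threshold is set by collapses alone.

## 5 Conclusion

The error of single linkage on overlapping clusters is governed by configurations of at most three observations. This determines its exponent, the range in which it matches the Bayes exponent, and the separation needed by the two-step estimator. Sharp constants outside the window, and the behavior at $b=1$, are obtained here only for the Laplace mixture. Noise that is anisotropic or differs between groups is covered by Theorem 2.1, but we have not determined the corresponding exponents.

## 6 Proofs

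### 6.1 Proof of Theorem 2.1

Call a pair $\{l,m\}$ *mixed* if $I_l\ne I_m$. Every mixed pair satisfies
$$\delta\le D_l+D_m+\|X_l-X_m\|.\tag{6.1}$$
We work on $\Omega_\rho$. The closed balls of radius $\rho$ around the anchors of group $i$ cover the connected set $S_i$, and each of them meets it. Hence these anchors are connected in $G_{2\rho}$. By (6.1), $G_{2\rho}$ has no mixed edge, so it has at least $M$ components. The clusters are therefore the components of $G_r$ for some $r\ge2\rho$.

Call $k$ a *stray* if it is not in the cluster containing the anchors of its group. A stray satisfies $r<D_k+\rho$. If $\{l,m\}$ is a mixed edge of $G_r$, then (6.1) gives $D_k+D_l+D_m>\delta-\rho>T$, so the three indices cannot be distinct. Thus
$$\text{every stray belongs to every mixed edge of }G_r.\tag{6.2}$$

Suppose that a cluster contains the anchors of two groups. Then it contains a mixed edge, and another cluster contains no anchor and so consists of strays. This contradicts (6.2). Each cluster therefore contains the anchors of exactly one group. With the corresponding numbering, the misclassified observations are the strays.

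The cluster of a stray contains a mixed edge. If there were two strays $k$ and $k'$, then by (6.2) $\{k,k'\}$ would be the only mixed edge. Their cluster would carry only the labels $I_k$ and $I_{k'}$. Its anchors would have one of these labels, so one of $k,k'$ would not be a stray. Hence there is at most one stray.

Every cluster has at least two members, so it contains the nearest neighbor of each of them. If there is no stray, then $W=0$ and no $E_k$ occurs. If $k$ is the stray, all other members of its cluster belong to another group, so $E_k$ occurs and $W=1$.

Finally, $W/n$ and $n^{-1}\mathbb 1_{\cup E_k}$ take values in $[0,1]$ and agree on $\Omega_\rho$. This gives (2.1). ∎

### 6.2 Proof of Theorem 3.1

**Preliminaries.** After a fixed change of scale, $\ell=2b$ and $\sigma_n^p\log n\to1$. Write $d_i(x)=\operatorname{dist}(x,A_i)$. For each $\varepsilon\in(0,1)$ there is a constant $C$ such that
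$$C^{-1}e^{-(1+\varepsilon)\|x\|^p}\le g(x)\le Ce^{-(1-\varepsilon)\|x\|^p}.$$
By compactness, $\inf_{a\in A_i}\mathbb P(\|Z-a\|\le\varepsilon\mid I=i)>0$. Since $\sigma_n^{-d}=n^{o(1)}$, we obtain
$$g_i(x)=n^{-d_i(x)^p+o(1)}\ \text{ uniformly on bounded sets},\qquad\mathbb P(d_I(X)\ge u)\le n^{-u^p+o(1)}\quad(u>0).\tag{6.3}$$

Number the groups so that $\|\mu_2-\mu_1\|=2b$ for some $\mu_1\in A_1$ and $\mu_2\in A_2$, and put $\mathbf e=(\mu_2-\mu_1)/(2b)$. Let $\mu_0\in A_{i_0}$ maximize $\langle\cdot,\mathbf e\rangle$ over $\bigcup_iA_i$.

The rule that selects the closest $A_i$ can err only if $d_I(X)\ge b$. Conversely, $\varphi_n^*\ge\int\min(\alpha_1g_1,\alpha_2g_2)$, and we may restrict this integral to a small ball around $(\mu_1+\mu_2)/2$. By (6.3), $\varphi_n^*=n^{-b^p+o(1)}$.

Until the last step we assume that $b>1$. Take $S_i=\{d_i\le1\}$. These sets are compact and connected, $\delta=2b-2$, and $D_k=(d_{I_k}(X_k)-1)_+$.

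Cover $S_i$ by finitely many balls of radius $\rho/2$ centered in $S_i$. Each contains a closed ball on which $d_i<1$. By (6.3), each receives on average at least $n^c$ anchors of group $i$, for some $c>0$. Hence $\mathbb P(\mathcal C_\rho^c)$ decays faster than any power of $n$.

**A variational form of the exponents.** Let $J(x)=(1+x)^p-1$. With nonnegative variables,
$$\gamma_2=1+\min_{2x+y\ge\delta}\{J(x)+J(y)\},\qquad\gamma_3=\min_{x+y+z\ge\delta}\{J(x)+J(y)+J(z)\}.\tag{6.4}$$
Indeed, if $p\le1$, then $J$ is strictly increasing and subadditive. The first minimum is attained only at $(\delta/2,0)$, and the second is attained at $(0,0,\delta)$.

If $p>1$, convexity places the second minimum at $x=y=z=\delta/3$. For the first, the function $y\mapsto J((\delta-y)/2)+J(y)$ is strictly convex, with derivative $p(1-b^{p-1}/2)$ at $0$. The unique minimizer is therefore $(\delta/2,0)$ when $b^{p-1}\le2$. Otherwise it is determined by
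$$1+x=2^{1/(p-1)}(1+y),\qquad2(1+x)+(1+y)=2b+1.$$
Substitution gives (6.4). In all cases, the first minimizer has $x>0$.

**Upper bound.** For $x>0$, (6.3) gives $\mathbb P(D_1\ge x)\le n^{-1-J(x)+o(1)}$. Fix $x\ge y\ge z\ge0$. By a union bound over the indices corresponding to the positive values, the three largest excursions are at least $x,y,z$ with probability at most $n^{-J(x)-J(y)-J(z)+o(1)}$. Truncating the excursions and rounding them down to an arbitrarily fine grid, we get
$$\mathbb P(T\ge t)\le n^{-\min_{x+y+z\ge t}\{J(x)+J(y)+J(z)\}+o(1)}.\tag{6.5}$$
Let $D^*=\max_{l\ge2}D_l$, which is independent of $D_1$. In the same way, for every closed set $F\subset[\rho/2,\infty)\times[0,\infty)$,
$$\mathbb P\big((D_1,D^*)\in F\big)\le n^{-1-\min_F\{J(x)+J(y)\}+o(1)}.\tag{6.6}$$

On $\mathcal C_\rho$, the nearest neighbor of $X_1$ is at distance at most $D_1+\rho$. Using (6.1), and then $D^*\le T<\delta-2\rho$, we find that
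$$2D_1+D^*\ge\delta-\rho\quad\text{and}\quad D_1\ge\rho/2\qquad\text{on }\Omega_\rho\cap E_1.\tag{6.7}$$
Theorem 2.1 and exchangeability give $\varphi_n\le\mathbb P(\Omega_\rho\cap E_1)+\mathbb P(\Omega_\rho^c)$. Applying (6.5)–(6.7) and letting $\rho\to0$, we obtain $\varphi_n\le n^{-\min(\gamma_2,\gamma_3)+o(1)}$. No cluster is a singleton on $\Omega_\rho$, so the probability of a singleton is at most $n^{-\gamma_3+o(1)}$.

**Planting observations.** Fix a small $\varepsilon>0$. Take $m\le3$ points $w_j$ and labels $i_j$ with $d_{i_j}(w_j)>1+2\varepsilon$. Consider the event that:

- $m$ observations have the labels $i_j$ and fall in the respective balls $B(w_j,\varepsilon)$;
- the other $n-m$ observations satisfy $\mathcal C_\varepsilon$ and have excursions at most $\varepsilon$.

For a given set of $m$ indices, the two requirements are independent, and the second has probability tending to one. Different index sets give disjoint events, because the planted excursions exceed $\varepsilon$. By (6.3), the event has probability at least
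$$\binom nm\prod_jn^{-d_{i_j}(w_j)^p+o(1)}=n^{-\sum_jJ(d_{i_j}(w_j)-1)+o(1)}.\tag{6.8}$$
In both constructions below we plant labels 1 and 2 at
$$w_1=\mu_1+(1+x+3\varepsilon)\mathbf e,\qquad w_2=\mu_2-(1+y+3\varepsilon)\mathbf e.$$
These points lie on the segment $[\mu_1,\mu_2]$, which realizes the distance between $A_1$ and $A_2$. Hence $d_1(w_1)=1+x+3\varepsilon$ and $d_2(w_2)=1+y+3\varepsilon$.

**Two observations.** Let $(x,y)$ be the first minimizer in (6.4). Since $2x+y=\delta$, the planted observations are within $x-4\varepsilon$ of each other. The first is at distance at least $x+\varepsilon$ from every other member of group 1. Hence group 1 is not a component of any $G_r$, and $W\ge1$. By (6.8), letting $\varepsilon\to0$, we get $\varphi_n\ge n^{-\gamma_2+o(1)}$.

**Three observations.** Let $(x,y,z)$ be the second minimizer in (6.4), so that $x+y+z=\delta$ and $z\ge\max(x,y)$. Plant a third observation, with label $i_0$, at $w_3=\mu_0+(1+z+8\varepsilon)\mathbf e$. Put $r=z+5\varepsilon$.

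In $G_r$, every observation except the third planted one is connected to the anchors of its group, and the first two planted ones are adjacent. These $n-1$ observations therefore form at most $M-1$ components. Their coordinates along $\mathbf e$ are at most $\langle\mu_0,\mathbf e\rangle+1+\varepsilon$, so the third planted observation is at distance at least $z+6\varepsilon>r$ from all of them.

Thus $G_r$ has at most $M$ components, one of which is a singleton. The single linkage partition refines that of $G_r$, so it also has a singleton. By (6.8), letting $\varepsilon\to0$, this has probability at least $n^{-\gamma_3+o(1)}$.

A singleton forces $W\ge\min_iN_i-1$. Moreover, $\min_iN_i\ge n\min_i\alpha_i/2$ outside an event of exponentially small probability. Hence $\varphi_n\ge n^{-\gamma_3+o(1)}$.

**The case $b<1$.** Fix $u\in(b,1)$. The set $U=\{d_1\le u\}\cup\{d_2\le u\}$ is connected, and it contains all but $o_{\mathbb P}(n)$ members of groups 1 and 2. Put $\kappa=(1-u^p)/2$ and $\rho_n=n^{-\kappa/d}$.

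By (6.3), every ball of radius $\rho_n/2$ centered in $U$ has probability at least $n^{-1+\kappa+o(1)}$, and polynomially many such balls cover $U$. With probability tending to one, all of them are occupied. The observations in $U$ are then connected in $G_{2\rho_n}$.

Let $V=B(\mu_0+(1-2\eta)\mathbf e,\eta)$, with $\eta$ small. On $V$ we have $d_{i_0}\le1-\eta$, so the number of observations in $V$ tends to infinity in probability. We also have $d_i\ge1-3\eta$ on $V$ for every $i$. The expected number of edges of $G_{2\rho_n}$ with an end in $V$ is thus at most $n^{2-2(1-3\eta)^p-\kappa+o(1)}$, which vanishes for small $\eta$.

With probability tending to one, $G_{2\rho_n}$ therefore has more than $M$ components. The single linkage partition is then coarser, and one cluster contains all the observations in $U$. This gives $W\ge\min(N_1,N_2)-o_{\mathbb P}(n)$. ∎

### 6.3 Proof of Corollary 3.1

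The analysis of (6.4) shows that $\gamma_2\le b^p$, with equality exactly when $b^{p-1}\le2$. On this range, differentiation shows that $\gamma_3-b^p$ is strictly increasing, and it starts from $-1$ at $b=1$. For $p\le1$ it tends to infinity, which gives the half-line.

For $p>1$, the set is nonempty if and only if $\gamma_3\ge b^p$ at $b=2^t$, where $t=1/(p-1)$. Since $b^p=2b$ at that point, this says that the left side of (3.1) is at least the right side. The left side is the power mean of order $t$ of $(2,2,1)$, and it increases from $2^{2/3}$ to $2$. The right side decreases from $5/3>2^{2/3}$ to $1$. They cross exactly once. ∎

### 6.4 Proof of Theorem 3.2

We keep the notation of Section 6.2, with $\mu_1=-b\mathbf e$ and $\mu_2=b\mathbf e$. Then $g_i(x)\propto\exp(-L\|x-\mu_i\|^p)$, where $L=\sigma_n^{-p}\sim\log n$. Call a quantity *negligible* if it is $O(n^{-b^p-c})$ for some $c>0$. Such a quantity is $o(\varphi_n^*)$.

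**Localization.** Fix $\eta\in(0,\delta/4)$. Since $\gamma_3>b^p$, the probability of $\Omega_\rho^c$ is negligible for small $\rho\le\eta$. The first minimum in (6.4) is attained only at $(\delta/2,0)$. Taking $\rho$ smaller if necessary, (6.6) and (6.7) show that $E_1$ implies, outside a negligible event,
$$|D_1-\delta/2|\le\eta\quad\text{and}\quad D^*\le\eta.\tag{6.9}$$
The events $E_k\cap\{D_k>\eta\ge\max_{l\ne k}D_l\}$ are disjoint. Hence $n^{-1}\mathbb P(\bigcup_kE_k)-\nu_n$ is negligible, and by (2.1) so is $\varphi_n-\nu_n$.

On $E_1\cap\mathcal C_\rho$, (6.9) places $X_1$ within $b+3\eta$ of both centers. We have $\max_i\|x-\mu_i\|^2\ge b^2+\|x\|^2$, and $\eta$ is arbitrary. Therefore $\mathbb P(E_1,\,X_1\notin Q)$ is negligible for every neighborhood $Q$ of $0$. By the same inequality and (6.3), the part of $\varphi_n^*=\int\min(\alpha_1g_1,\alpha_2g_2)$ outside $Q$ is negligible.

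**Reflection.** Write $x=t\mathbf e+v$ with $v\perp\mathbf e$, and put $u=2pLt$. Let
$$Q=\{|t|\le\tau,\ \|v\|\le\tau\},\qquad B=B(\mu_1+\mathbf e,\tau_0),\qquad0<\tau\le\tau_0.$$
Let $R_x$ be the reflection in the hyperplane through $x$ orthogonal to $\mathbf e$. Then $\|R_xy-\mu_2\|=\|y-\mu_1-2t\mathbf e\|$.

Fix a small $\varepsilon>0$. Below, each $\varepsilon_j$ denotes a function bounded in absolute value by $\varepsilon$. If $\tau_0$ is small enough, the mean value theorem gives, for $x\in Q$ and $y\in B$,
$$g_1(x)=g_1(v)e^{-(\theta+\varepsilon_1)u},\qquad g_2(x)=g_1(v)e^{(\theta+\varepsilon_2)u},\qquad g_2(R_xy)=g_1(y)e^{(1+\varepsilon_3)u}.\tag{6.10}$$

Consider the nearest neighbor of $x$ among $X_2,\dots,X_n$. Let $q_1(x)$ be the probability that it has label 1 and lies in $B$. Let $q_2(x)$ be the probability that it has label 2 and lies in $R_xB$. The joint density of its label $i$ and its position $y$ is
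$$(n-1)\,\alpha_ig_i(y)\,\mathbb P(\|X-x\|>\|y-x\|)^{n-2}.$$
The last factor is unchanged when $y$ is replaced by $R_xy$. Hence
$$q_2(x)/q_1(x)=(\alpha_2/\alpha_1)\,e^{(1+\varepsilon_4)u}.\tag{6.11}$$

Let $\mathcal G$ be the event that observations $2,\dots,n$ satisfy $\mathcal C_\tau$ and that $D^*\le\tau$. Then $\mathbb P(\mathcal G)\to1$, and $\mathbb P(E_1\setminus\mathcal G)$ is negligible by (6.9).

On $\mathcal G$, the nearest neighbor $y$ of a point $x\in Q$ satisfies $\|y\|\le b-1+5\tau$ and $\|y-\mu_i\|\le1+\tau$, where $i$ is its label. As $\tau\to0$, these constraints force $y\to\mu_1+\mathbf e$ if $i=1$, and $y\to\mu_2-\mathbf e$ if $i=2$. The ball $R_xB$ is centered at $\mu_2-\mathbf e+2t\mathbf e$. So we can fix $\tau$ small enough that $y\in B$ in the first case and $y\in R_xB$ in the second.

It follows that $q_1+q_2\to1$ uniformly on $Q$ and that, up to a negligible term,
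$$\nu_n=\int_Q(\alpha_1g_1q_2+\alpha_2g_2q_1).$$

**Integration.** Put $H_n=(2pL)^{-1}\int_{\|v\|\le\tau}g_1(v)\,dv$, the integral being read as $g_1(0)$ when $d=1$. Insert (6.10) and (6.11), and integrate over $|u|\le2pL\tau$, a range that increases to $\mathbb R$. Bound each $\varepsilon_ju$ by $\pm\varepsilon|u|$.

Since $0<\theta<1$, dominated convergence applies. Letting $n\to\infty$ and then $\varepsilon\to0$, the upper and lower limits of $\nu_n/H_n$ both tend to
$$\int_{\mathbb R}\frac{\alpha_1\alpha_2\,(e^{(1-\theta)u}+e^{\theta u})}{\alpha_1+\alpha_2e^u}\,du=\frac\pi{\sin\pi\theta}\big(\alpha_1^{1-\theta}\alpha_2^\theta+\alpha_1^\theta\alpha_2^{1-\theta}\big).$$
Those of $\varphi_n^*/H_n$ both tend to
$$\int_{\mathbb R}\min(\alpha_1e^{-\theta u},\alpha_2e^{\theta u})\,du=\frac{2\sqrt{\alpha_1\alpha_2}}\theta.$$
The quotient is the announced limit. ∎

### 6.5 Proof of Theorem 3.3

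Rescale so that $\sigma_n=1$ and the centers are $0$ and $\ell_n$. Write $s=s_n$, $a=\alpha_1\alpha_2/4$ and $\omega=s^2e^{-s}$. Single linkage cuts the ordered sample at its largest gap.

**Spacings.** Condition on the labels and on the signs of the noise. Each group splits into an *inner* half-sample, on the side of the other center, and an *outer* one. We may assume that the four sizes are within $n^{3/4}$ of their means $n\alpha_i/2$, because the complementary event has probability smaller than any power of $n$. All estimates below are uniform in these sizes.

In each half-sample, the distances to the center are standard exponential. Rank the spacings from the extreme observation towards the center. By the representation of Rényi (1953), they are independent, and the spacing of rank $j$ is exponential with rate $j$. The two within-group gaps that straddle a center exceed 1 with exponentially small probability, and we ignore that event too.

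Let $x,y$ be the inner spacings of rank one, and let $U_1,U_2$ be the sums of the other inner spacings of each group. Put
$$\Lambda=\ell_n-U_1-U_2,\qquad z=\Lambda-x-y.$$
Thus $z$ is the minimum of group 2 minus the maximum of group 1, and $x,y,\Lambda$ are independent.

For a half-sample of size $m$ and fixed $\lambda<2$, the sum of the spacings of rank at least two has moment generating function $\prod_{j=2}^mj/(j-\lambda)\sim\Gamma(2-\lambda)m^\lambda$. Hence
$$\mathbb Ee^{-\lambda\Lambda}\sim\Gamma(2-\lambda)^2\,(ae^{-s})^\lambda.\tag{6.12}$$

Assume that $s\to\infty$. Taking $\lambda=1/2$ and $\lambda=3/2$ gives $\mathbb E[(\Lambda-s)^2e^{-\Lambda}]=O(e^{-s})$. Together with $\lambda=1$, this yields
$$\mathbb E[\Lambda_+e^{-\Lambda}]\sim ase^{-s},\qquad\mathbb E[\Lambda_+^2e^{-\Lambda}]\sim a\omega.\tag{6.13}$$
Since $x+y$ has the Gamma distribution with shape 2, for all $t\ge0$ we have
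$$\mathbb P(z\le t)\le\mathbb E[(1+\Lambda_+)e^{t-\Lambda}]\le Cse^{t-s}.$$

Put $t_0=\frac12\log s$. Then $\mathbb P(z\le t_0)=o(\omega)$. For any random variable $z'\ge z$, we have $\mathbb E[e^{-\lambda z'};z'>t_0]\le\int_{t_0}^\infty\lambda e^{-\lambda t}\,\mathbb P(z\le t)\,dt$. Therefore
$$\mathbb E[e^{-z'};z'>t_0]=O(\omega),\qquad\mathbb E[e^{-\lambda z'};z'>t_0]\le3Cse^{-s}e^{-(\lambda-1)t_0}\quad(\lambda\ge3/2).\tag{6.14}$$
On $\{z>t_0\}$ the groups do not interlace. The cut falls either at the gap $z$, and then $W=0$, or at a spacing larger than $z$. There are three cases.

**Inner spacings of rank $j\ge2$.** If $\Delta$ is such a spacing, then $z'=z+\Delta$ is independent of $\Delta$, and
$$\mathbb P(\Delta>z>t_0)\le\mathbb P(\Delta>z'/2,\ z'>t_0)=\mathbb E[e^{-jz'/2};z'>t_0].$$
By (6.14), these probabilities sum to $O(\omega)$, even with weights $j$. Let $F$ be the union of these events. A cut at rank $j$ gives $W\le j$. Thus $\mathbb P(F)=O(\omega)$, and these cuts contribute $O(\omega/n)$ to $\varphi_n$.

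**Outer spacings.** These are independent of the inner ones. Given the inner spacings with $z>t_0$, consider the event that an outer spacing of rank at least two exceeds $z$, or that both of rank one do. Its probability is $O(e^{-2z})$, which integrates to $o(\omega)$ by (6.14). The probability that $F$ occurs and that an outer spacing of rank one exceeds $t_0$ is at most $2e^{-t_0}\mathbb P(F)=o(\omega)$.

Up to $o(\omega)$, outer cuts therefore have rank one, and their probability is $2\,\mathbb E[e^{-\max(x,y,z)};z>t_0]$. Given $\Lambda>0$, this expectation equals
$$e^{-\Lambda}\iint_{x,y\ge0,\ z>t_0}e^{-(\max(x,y,z)-z)}\,dx\,dy.$$

The triangle $\{x,y,z\ge0\}$ has area $\Lambda^2/2$. By symmetry, $z$ is the largest coordinate on one third of it, and there the integrand equals 1. On $\{x\ge z\}$, the integral of $e^{-(x-z)}=e^{-(2x+y-\Lambda)}$ in $x$ is at most $1/2$. The same holds for $y$, so the rest of the triangle contributes at most $\Lambda$. The strip $\{z\le t_0\}$ has area at most $t_0\Lambda$.

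The double integral is thus $\Lambda^2/6+O(t_0\Lambda)$. By (6.13), the probability of an outer cut is equivalent to $a\omega/3$. A cut of rank one produces a singleton, and then $W/n\to\min(\alpha_1,\alpha_2)$. This gives the second term of the theorem.

**Inner spacings of rank one.** Here $W=1$. By (6.12),
$$\mathbb P(x>z)=\mathbb E\min\big(1,e^{-(\Lambda-y)/2}\big)\sim2\,\mathbb Ee^{-\Lambda/2}\sim\frac\pi2\sqrt a\,e^{-s/2},$$
because the truncation costs at most $\mathbb Ee^{-3(\Lambda-y)/4}=O(e^{-3s/4})$.

On $\{x>z\}$, the cut falls at $x$ unless $z\le t_0$, or $F$ occurs, or an outer spacing exceeds $z$, or $y>z$. The first three possibilities have total probability $O(\omega)$. The last implies $x+y>2\Lambda/3$, which has probability at most $\mathbb Ee^{0.9(x+y)}\,\mathbb Ee^{-0.6\Lambda}=O(e^{-0.6s})$. All of these are $o(e^{-s/2})$.

The same holds with $x$ and $y$ exchanged. These cuts therefore contribute $(1+o(1))\,\pi\sqrt a\,e^{-s/2}/n$, which is the first term of the theorem.

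**Necessity.** Suppose that $s_n$ is bounded above along a subsequence. By the moment generating function above, the second largest distance in each half-sample is $\log n+O_{\mathbb P}(1)$. Hence $z_+=O_{\mathbb P}(1)$. The largest spacing is also $O_{\mathbb P}(1)$.

Remove the rightmost observation of group 2. There is a constant $C$ such that, with probability at least $1/2$, all remaining gaps are at most $C$ and no remaining observation exceeds the new maximum of group 2 by more than $C$. Independently, the removed spacing exceeds $2C$ with probability $e^{-2C}$, and the removed observation is then a singleton cluster. So neither the probability of a singleton nor $\varphi_n$ tends to zero. ∎

### 6.6 Proof of Theorem 4.1

As in the proof of Theorem 2.1 of Auray et al., when $N_i>0$ we have
$$\|\hat f_i-\bar f_i\|_1\le\|K\|_1\sum_k\Big|\frac{\mathbb 1\{\hat I_k=i\}}{\hat N_i}-\frac{\mathbb 1\{I_k=i\}}{N_i}\Big|\le\frac{2\|K\|_1W}{N_i},$$
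where $\hat N_i$ is the size of cluster $i$. The losses are bounded, so Hoeffding's inequality for $N_i$ gives
$$|\hat R_n-\bar R_n|\le C\varphi_n+Ce^{-cn}.\tag{6.15}$$

On the interval $[y-\sqrt h,y+\sqrt h]$, the integral of $K_h(\cdot-y)$ tends to 1 and that of $f_i$ tends to 0, uniformly in $y$. An estimate built on one observation is therefore eventually at $L_1$-distance at least $1/2$ from every $f_i$. Hence
$$\hat R_n\ge\tfrac12\,\mathbb P(\text{some cluster is a singleton}).\tag{6.16}$$

Since $\gamma_2>1>\beta$, the claims under Assumptions 1–3 follow from (6.15), (6.16) and Theorem 3.1. The value $b(\beta)$ is the solution of $\gamma_3=\beta$.

In the Laplace case, (6.15), (6.16) and Section 6.5 show that $\hat R_n=O(n^{-\beta})$ if and only if $s_n\to\infty$ and $s_n^2e^{-s_n}=O(n^{-\beta})$. This is equivalent to $s_n\ge\beta\log n+2\log\log n-O(1)$. ∎
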